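# Nowhere smooth stable matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a stable matching between populations of unequal dimensions can fail to be $C^\infty$ on every open set, even though the surplus is polynomial, twisted and non-degenerate and both populations are uniform on cubes. For wives in a square and husbands in an interval the failure is robust. For each $\Lambda\ge1$ there is a $C^3$-open set of smooth surpluses for which the matching function and both payoffs are nowhere $C^\infty$ whenever the densities are smooth up to the boundary and lie between $1/\Lambda$ and $\Lambda$. We also give an example with the bilinear surplus. For an explicit family of boxes in $\mathbf R^3$, the optimal map onto two skew segments is nowhere $C^\infty$ exactly when the base of the box has irrational aspect ratio. In all these examples the map is $C^k$ off a closed null set for each finite $k$.

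## 1 Introduction

In many matching markets, more characteristics are needed to describe one side than the other. Chiappori, McCann and Pass [4, 5] developed a theory of such markets under transferable utility, chiefly for multidimensional wives and one-dimensional husbands. Under a condition they call nestedness, the equilibrium can be computed one husband at a time. The husbands' payoff then inherits the smoothness of the data, except at types whose set of partners meets the boundary non-transversally. Without nestedness the matching function may jump, as it does along a line in one of their income and fertility examples.

It is natural to expect that jumps are the only price of dropping nestedness, so that smooth data still give a matching which is smooth away from a small closed set. This is what happens when the dimensions are equal, by the partial regularity theorem of De Philippis and Figalli [6]. The purpose of this paper is to show that for unequal dimensions there need be no open set on which the matching is $C^\infty$.

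Our first example has the lowest possible dimensions: wives lie in a square and husbands in an interval. The surplus can be a polynomial, and can be taken arbitrarily $C^1$-close to an index surplus, for which matching is assortative. Once upper and lower bounds on the densities are fixed, the same surplus works for all smooth densities obeying them, and so does every $C^3$-close smooth surplus. Thus neither analyticity nor a genericity assumption can take the place of nestedness. Products give polynomial examples in all dimensions $m>n$.

The mechanism is competition across a jump. A wife at a discontinuity is indifferent between two husbands. An irregularity in the payoff of the first displaces the discontinuity. This changes the supply of wives to the second, and so leaves a milder irregularity in his payoff. Because the second husband has a whole curve of partners, he may have a further rival at another point of that curve, and the process continues. We arrange that it reaches a dense set of types and that the contributions of different rivals never cancel.

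Our second example uses the bilinear surplus, which is equivalent to the quadratic transport cost. The source is a box and the target consists of two disjoint segments. Here the chain of rivals follows a billiard trajectory in a rectangle, and smoothness depends on whether the aspect ratio of the rectangle is rational.

Two ingredients have precedents elsewhere. Singularities which weaken as they travel along orbits are the "breaking points" of delay differential equations [1]. The same billiard governs the Dirichlet problem for the vibrating string, studied by Bourgin and Duffin [2] and by John [8].

## 2 Matching with unequal dimensions: basic properties

### 2.1 The model

Wives and husbands have types in bounded open sets $X\subset\mathbf R^m$ and $Y\subset\mathbf R^n$. They are distributed according to probability measures $\mu$ and $\nu$ with positive densities $f$ and $g$. A couple generates a surplus $s\in C^\infty(\overline X\times\overline Y)$. The surplus is *twisted* if $y\mapsto D_xs(x,y)$ is injective for each $x$, and *non-degenerate* if $D^2_{xy}s$ has rank $n$ everywhere.

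A map $F$ with $F_\#\mu=\nu$ is a *stable matching* if there are continuous payoffs $u,v$ such that
$$u(x)+v(y)\ge s(x,y)$$
for all $(x,y)$, with equality at $y=F(x)$ for almost every $x$. For a twisted surplus, a stable matching exists and is unique almost everywhere, and $Du(x)=D_xs(x,F(x))$ almost everywhere [4, §2.1]. If $X$ is connected, the payoffs are therefore unique up to an additive constant.

Throughout, smooth means $C^\infty$. A function is *nowhere smooth* if there is no non-empty open set on which it agrees almost everywhere with a smooth function.

### 2.2 Known results on smoothness

Suppose $m=n$, the surplus is smooth, non-degenerate and twisted in both variables, and the densities are smooth and bounded away from zero and infinity. Then $F$ is smooth outside a relatively closed null set [6]; the bilinear case is due to Figalli and Kim [7]. For the bilinear surplus and smooth domains, Chen, Li, Li, Liu and Wu [3] have recently shown that the exceptional set has Hausdorff dimension at most $n-1$.

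For $m>n$, Pass [10] showed that smoothness for all smooth densities forces the surplus to have an index form. For $n=1$, higher regularity was proved for nested models in [5]. McCann and Pass [9] showed that in general $v$ solves a nonlocal analogue of the Monge–Ampère equation. They obtained regularity results in cases where this equation becomes local, including some non-nested ones. In our examples the nonlocal terms are present, and they carry the singularities.

## 3 Multi-to-one dimensional matching without nestedness

In this section $X=(0,1)^2$ and $Y=(0,1)$, and we write $x=(z,t)$. A pair of probability densities is *$\Lambda$-admissible* if $f\in C^\infty(\overline X)$, $g\in C^\infty(\overline Y)$, and both take values in $[1/\Lambda,\Lambda]$.

**Theorem 1 (Robustly nowhere smooth matchings).** *For each $\Lambda\ge1$ there are a constant $C$ and a set $\mathcal U\subset C^\infty(\overline X\times\overline Y)$, open in the $C^3$ topology, with the following properties. The set $\mathcal U$ contains polynomials of the form $zy+h(t,y)$. Every $s\in\mathcal U$ satisfies $s_{zy}>0$, so is twisted and non-degenerate. For every $s\in\mathcal U$ and every $\Lambda$-admissible pair of densities:*

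1. *The matching function $F$ and the payoffs $u$ and $v$ are nowhere smooth.*
2. *For each finite $k$, the payoff $v$ is $C^k$ off a finite set and $F$ is $C^k$ off a closed null set.*
3. *If $0<\delta\le1/2$ and $k\ge C\log(1/\delta)$, then $v$ is not $C^k$ on any interval of length $\delta$.*

*Moreover, $\mathcal U$ can be chosen inside any given $C^1$ neighbourhood of the index surplus $zy$.*

**Corollary 2 (All unequal dimensions).** *For all $m>n\ge1$ there is a twisted, non-degenerate polynomial surplus for which the stable matching between the uniform measures on $(0,1)^m$ and $(0,1)^n$, and both payoffs, are nowhere smooth.*

**Proof.** Take a polynomial $s\in\mathcal U$, with solution $(F,u,v)$ for uniform densities. The surplus
$$s(x_1,x_2,y_1)+\sum_{i=2}^nx_{i+1}y_i$$
is twisted and non-degenerate. The map $(F(x_1,x_2),x_3,\dots,x_{n+1})$ is stable for it, with payoffs $u+\frac12\sum_{i=2}^n x_{i+1}^2$ and $v+\frac12\sum_{i=2}^n y_i^2$. ∎

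### 3.1 The surplus

Each couple chooses one of three household arrangements $j\in\{-,0,+\}$. Under arrangement $j$, the wife's characteristics interact with the husband's through an index $I_j$. For a small $\eta>0$, set
$$w_-(t)=-2-(t-\tfrac45)^2,\qquad w_0(t)=3t,\qquad w_+(t)=5+t,\qquad I_j=z+\eta w_j(t),$$
$$s_0=I_0\,y,\qquad s_\pm=s_0+(I_\pm-I_0)\,(y-t\mp\tfrac13),\qquad \bar s=\max_js_j .$$
Thus $\partial_ys_j=I_j$. The maximum is attained by $s_-$, $s_0$ and $s_+$ on the respective regions
$$R_-=\{y-t\le-\tfrac13\},\qquad R_0=\{|y-t|\le\tfrac13\},\qquad R_+=\{y-t\ge\tfrac13\}$$
of $\overline X\times\overline Y$. Let $R_j^\kappa$ be the part of $R_j$ where $\big||y-t|-\frac13\big|\ge\kappa$.

Define $\mathcal U(\eta,\kappa,\varepsilon)$ to be the set of $s\in C^\infty(\overline X\times\overline Y)$ such that
$$s_{zy}>0,\qquad |s-\bar s|<\varepsilon,\qquad \|s-s_j\|_{C^3(R_j^\kappa)}<\varepsilon\quad\text{for each }j.$$
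This set is open in $C^3$. For large $N$ it contains the logit surplus
$$\frac1N\log\sum_je^{Ns_j}=zy+h_N(t,y),\qquad \|h_N\|_{C^1}=O(\eta+1/N).\tag{1}$$
Approximating $h_N$ in $C^3$ shows that it also contains polynomials of the same form.

### 3.2 The equilibrium

It is convenient to label husbands by their marginal payoff $p=v'(y)$. Let
$$V(p)=\max_{0\le y\le1}\,\big(py-v(y)\big),\qquad q=V',$$
so that $q(p)$ is the husband with label $p$. The next result is proved in Appendix A.

**Proposition 3 (Structure of the equilibrium).** *Let $M=20\Lambda^2$. For every sufficiently small $\eta>0$ there is $\kappa>0$ such that the following holds for all sufficiently small $\varepsilon>0$. Let $s\in\mathcal U(\eta,\kappa,\varepsilon)$ and let $(f,g)$ be $\Lambda$-admissible. Then $v-y^2/(2M)$ is convex, $q$ is $M$-Lipschitz, and:*

*(a) Two disjoint $C^1$ arcs $W_\pm$, the walls, divide $\overline X$ into closed cells $X_-,X_0,X_+$, with $X_\pm\cap X_0=W_\pm$. On $X_j$ there is a Lipschitz function $P_j$, increasing in $z$ at rate at least $1/2$. In the interior of $X_j$ we have $F=q\circ P_j$ and $P_j(x)=s_y(x,F(x))$.*

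*(b) The $P_j$ take values in an interval $[a,b]$ of length less than $2$, which $q$ maps homeomorphically onto $[0,1]$. The function $P_-$ maps $W_-$ homeomorphically onto an interval $[a,b']$, and $P_+$ maps $W_+$ homeomorphically onto an interval $[a',b]$. Moreover $b'-a'>6\eta$.*

*(c) The maps $T_\pm$ defined by $T_\pm(P_\pm(x))=P_0(x)$ for $x\in W_\pm$ are increasing, and multiply distances by at least $1+\eta/(9M)$. Moreover $\eta\le T_-(p)-p\le6\eta$.*

*(d) There is exactly one value $p_*$ for which the level curve $\{P_-=p_*\}$ is tangent to the side $z=0$. It lies in $(a,a')$.*

Roughly, $X_-$ is a triangle at the upper left corner of the square and $X_+$ is a triangle at the lower right corner. The level curves of the $P_j$, which make up the iso-husband sets, are nearly vertical.

### 3.3 Chains of rivals

The husbands labelled $p$ and $T_\pm(p)$ compete for a wife on $W_\pm$. Form an undirected graph on $(a,b]$ by joining $p$ to $T_-(p)$ for $p\in(a,b']$, and $p$ to $T_+(p)$ for $p\in(a',b]$. Let $d(p)\in\{0,1,\dots,\infty\}$ be the graph distance from $p$ to $p_*$.

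**Lemma 4 (Rivals of $p_*$ are dense).** *Every non-empty open interval $J\subset(a,b)$ contains a point $p$ with*
$$d(p)\le\frac2\eta+\frac{\log(2/|J|)}{\log(1+\eta/(9M))}.$$

**Proof.** Starting from $p_*$, apply $T_-$ until the result first exceeds $a'$. By Proposition 3 this takes at most $2/\eta$ steps and ends at a point $p^\sharp\in(a',b')$.

If $p^\sharp\notin J$, then $J$ lies in $(a,b')$ or in $(a',b)$. Applying $T_-$ or $T_+$ accordingly gives an open subinterval of $(a,b)$ which is longer by a factor of at least $1+\eta/(9M)$. We repeat this until the interval contains $p^\sharp$. Since all the intervals have length less than $2$, the bound follows. ∎

### 3.4 Smoothness of payoffs and matchings

The tangency at $p_*$ creates a singularity of half-integer order. The next result, proved in Appendix B, tracks it through the graph.

**Proposition 5 (Propagation without cancellation).** *In the setting of Proposition 3:*

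*(a) For each $k$ there is a finite subset of $(a,b)$ off which $q$ is $C^k$ and $q'>0$.*

*(b) If $d=d(p)$ is finite, there are a polynomial $\pi$ and a constant $c$ with $(-1)^{d+1}c>0$ such that*
$$q'(p-\tau)=\pi(\tau)+c\,\tau^{2d+1/2}+o(\tau^{2d+1/2})\qquad\text{as }\tau\downarrow0 .$$

Cancellation is excluded for two reasons. The corners of the cells also create singularities, but these have integer order. And although several shortest paths may lead from $p_*$ to $p$, they all contribute with the same sign.

**Proof of Theorem 1.** Take $\mathcal U=\mathcal U(\eta,\kappa,\varepsilon)$ as in Proposition 3. For the final assertion of the theorem, take $\eta$ small and intersect $\mathcal U$ with an open $C^1$ ball about $zy$. By (1), the intersection still contains polynomials of the stated form.

Suppose $v$ is $C^k$, with $k\ge2$, on an open interval of length $\delta$. Since $v''\ge1/M$, the inverse $q$ of $v'$ is $C^{k-1}$ on an interval $J\subset(a,b)$ of length at least $\delta/M$. Taylor's theorem and Proposition 5(b) then give $k<2d(p)+3$ for all $p\in J$. Lemma 4 now yields assertion 3. In particular, $v$ is nowhere smooth. Lemma 4 and Proposition 5(b) likewise show that $q$ is nowhere smooth in $(a,b)$.

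If $F$ were smooth on an open set, we could take that set inside one cell. There $P_j=s_y(x,F(x))$ would be a smooth submersion. As $F=q\circ P_j$, the function $q$ would be smooth on an interval, which is impossible. If $u$ were smooth on an open set, then so would be $F$, because $u_z=s_z(x,F)$ and $s_{zy}>0$. This proves assertion 1.

Assertion 2 for $v$ follows from Proposition 5(a) and $v'=q^{-1}$. For $F$, apply the implicit function theorem to equation (4) of Appendix A. It shows that $F=q\circ P_j$ is $C^k$ off the walls and finitely many level curves. ∎

## 4 Application: two sectors with a bilinear surplus

### 4.1 The model

Workers have two skills $x_1,x_2$ and a taste $x_3$ for the first of two sectors. In each sector there are firms with productivity $y\in(-1,1)$. The surplus is $x_1y+x_3$ in the first sector and $x_2y-x_3$ in the second.

Equivalently, the surplus is the inner product on $\mathbf R^3$, and the firms lie on the skew segments
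$$L_1=\{(y,0,1):|y|<1\},\qquad L_2=\{(0,y,-1):|y|<1\}.$$
Parametrizing these by two disjoint intervals gives a twisted, non-degenerate model with $m=3$ and $n=1$. Let $\nu$ be uniform on $L_1\cup L_2$. For $0<c<1$, let $\mu$ be uniform on the box
$$X^c=\{x\in\mathbf R^3:\ |x_1+x_2|<1+c,\ \ |x_1-x_2|<1-c,\ \ |x_3|<1\}.$$
Its base has aspect ratio $(1+c)/(1-c)$. The stable matching $F=Du$ is the optimal map for the quadratic cost.

**Theorem 6 (Rational and irrational boxes).** *If $c$ is rational, then $F$ is smooth off a closed null set. If $c$ is irrational, then $F$ and $u$ are nowhere smooth, although for each finite $k$ they are $C^k$ off a closed null set.*

### 4.2 Solution

**Proof.** *Market clearing.* The data are invariant under $x\mapsto(x_2,x_1,-x_3)$ and $x\mapsto(-x_1,-x_2,x_3)$. Payoffs are the minimizers of a linear program, so we may average them over these symmetries. The firms' payoff is then the same even function $v(y)$ on both segments.

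Put $V(p)=\max_{|y|\le1}(py-v(y))$. This function is even, convex and $1$-Lipschitz, and we normalize it by $V(1)=0$. We have
$$u(x)=\max\{V(x_1)+x_3,\ V(x_2)-x_3\}.\tag{2}$$
Workers choose the first sector above the surface $x_3=(V(x_2)-V(x_1))/2$, which lies in $\{|x_3|\le1/2\}$. There $F=(V'(x_1),0,1)$.

The box has volume $4(1-c^2)$. On its slice $x_1=p$, where $|p|<1$, the coordinate $x_2$ ranges between
$$\alpha(p)=-1+|p+c|\qquad\text{and}\qquad\beta(p)=1-|p-c|.$$
The monotone function $V'$ pushes the distribution of $x_1$ in the first sector to the density $1/4$ on $(-1,1)$. Hence $V\in C^2(-1,1)$ and
$$2(1-c^2)V''(p)=\int_{\alpha(p)}^{\beta(p)}\big(2+V(p)-V(r)\big)\,dr .$$
If $U$ is a primitive of $V$, this reads
$$2(1-c^2)V''=(2+V)(\beta-\alpha)-U\circ\beta+U\circ\alpha .\tag{3}$$

*The orbit.* Let $\Psi$ be the $4$-periodic function with $\Psi(\theta)=1-|\theta-1|$ on $[-1,3]$, and let $\omega=1-c$. If $p=\Psi(\theta)$, then
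$$\{\alpha(p),\beta(p)\}=\{\Psi(\theta-\omega),\Psi(\theta+\omega)\}.$$
This is immediate for $|\theta|\le1$, and follows for all $\theta$ from $\Psi(2-\theta)=\Psi(\theta)$. Call these two points the neighbours of $p$; the relation is symmetric.

Set $p_k=\Psi(1+k\omega)$, so that $p_0=1$, $p_1=c$ and $p_{-k}=p_k$. The neighbours of $p_k$ are $p_{k-1}$ and $p_{k+1}$, and those of $-p_k$ are their negatives. Let $\Sigma_k=\{\pm p_0,\dots,\pm p_k\}$.

*Regularity.* We claim that $V$ is $C^{3k+2}$ on $(-1,1)\setminus\Sigma_k$. This holds for $k=0$. Assume it for $k$, and let $p\notin\Sigma_{k+1}$. Then $p\ne\pm c$, so $\alpha$ and $\beta$ are affine near $p$. The neighbours of $p$ lie outside $\Sigma_k$, so $U$ is $C^{3k+3}$ near them. Thus (3) is a linear differential equation for $V$ near $p$, with smooth coefficients and a $C^{3k+3}$ forcing term. It follows that $V$ is $C^{3k+5}$ there.

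In view of (2), this proves the assertion about finite $k$. If $c$ is rational, then $\bigcup_k\Sigma_k$ is finite, and the first assertion follows too.

*Irregularity.* Let $c$ be irrational. We have $|\Psi(\theta)|=|\Psi(\theta')|$ only if $\theta\equiv\pm\theta'\pmod 2$. Hence the points $\pm p_k$, $k\ge0$, are all distinct. They are dense in $[-1,1]$ because $\omega$ is irrational. We claim that for $k\ge1$, the function $V$ is not $C^{3k}$ near $p_k$.

Near $p_1=c$, the function $\alpha$ is affine. Also $U\circ\beta$ is $C^1$ there, because $U'(\beta(c))=V(1)=0$. Since $2+V\ge1$ and $\beta$ has a corner at $c$, equation (3) shows that $V$ is not $C^3$ near $c$.

Assume the claim for $k$. Near $p_{k+1}$, the functions $\alpha$ and $\beta$ are affine with slopes $\pm1$, and they send $p_{k+1}$ to $p_k$ and $p_{k+2}$ in some order. Since $p_{k+2}\notin\Sigma_{k+1}$, the function $V$ is $C^{3k+5}$ near $p_{k+2}$. If $V$ were $C^{3k+3}$ near $p_{k+1}$, then (3) would make $U$ of class $C^{3k+1}$ near $p_k$, contrary to the claim for $k$.

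Thus $V$ is nowhere smooth on $(-1,1)$. By (2), so are $u$ and $F=Du$ on $X^c$. ∎

## 5 Conclusion

In a nested model, a tangency between an iso-husband set and the boundary affects the smoothness of the payoff only at that husband. Without nestedness, one tangency can affect a dense set of husbands, and this persists under small perturbations of the data. The $C^\infty$ conclusions of the nested theory, and of partial regularity in equal dimensions, therefore have no general extension to unequal dimensions.

The examples do not rule out partial regularity of any fixed finite order. Our bilinear example has a disconnected target, and we have not determined whether the same behaviour occurs for the bilinear surplus and a connected smooth curve.

## Appendix A: Verification of Proposition 3

We choose $\eta$, then $\kappa$, then $\varepsilon$. Constants in $O(\eta)$ depend only on $\Lambda$. Constants in $O(\varepsilon)$ may also depend on $\eta$ and $\kappa$, and we take $\varepsilon$ so small that every such term is at most $\eta^2$ in size. All estimates are uniform in $s$, $f$, $g$ and the candidate $q$ below.

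**Step 1: Candidates.** Let $\mathcal K$ be the set of non-decreasing $M$-Lipschitz functions $q:\mathbf R\to[0,1]$ with
$$q(-4\eta)=0,\qquad q(1+7\eta)=1,\qquad q'\ge1/M\ \text{ a.e. on }[-\eta,1+4\eta].$$
It is non-empty, convex and compact in the uniform norm. For $q\in\mathcal K$ put
$$V(p)=\int_{-\infty}^pq,\qquad v(y)=\sup_p\big(py-V(p)\big).$$
On $[0,1]$ the function $v$ is continuous, depends continuously on $q$, and $v-y^2/(2M)$ is convex. Outside $[0,1]$ it is $+\infty$. We have $p\in\partial v(y)$ if and only if $y=q(p)$.

For $x\in\overline X$, the interval between $I_0(x)$ and $I_\pm(x)$ has length at most $6\eta$. It contains $[z+3\eta,z+4\eta]$ for the sign $+$, and $[z-\eta,z]$ for the sign $-$. Therefore
$$\frac1{6M}\le\frac{q(I_\pm)-q(I_0)}{I_\pm-I_0}\le M.\tag{A}$$

The unique maximizer of $s_j(x,\cdot)-v$ is $q(I_j(x))$. A maximizer $y$ of $\bar s(x,\cdot)-v$ with $|y-t|=1/3$ would also maximize $s_0-v$ and one of $s_\pm-v$, which (A) excludes. By compactness of $\mathcal K\times\overline X\times\overline Y$, there is $\kappa\in(0,1/10)$ such that $\bar s(x,y)-v(y)$ is at least $\kappa$ below its maximum over $y$ whenever $\big||y-t|-\frac13\big|\le2\kappa$. Fix this $\kappa$.

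**Step 2: The wife's problem.** Multiply $s-s_j$ by a cutoff function of $y-t$ which equals $1$ on $R_j^{2\kappa}$ and vanishes off $R_j^\kappa$. Extend the product from the cube to $\mathbf R^3$ by Stein's operator, which is bounded on each $W^{k,\infty}$ [11, Ch. VI]. Adding $s_j$ gives a smooth function $\sigma_j$ with
$$\|\sigma_j-s_j\|_{C^3(\mathbf R^3)}=O(\varepsilon),\qquad \sigma_j=s\ \text{ on }R_j^{2\kappa}.$$

Both $s$ and $\max_j\sigma_j$ are within $O(\varepsilon)$ of $\bar s$. By Step 1, for either surplus a wife's optimal choices lie in $\bigcup_jR_j^{2\kappa}$, where the two surpluses coincide. So they have the same maximizers, and
$$u(x):=\max_y\big(s(x,y)-v(y)\big)=\max_ju_j(x),\qquad u_j(x):=\max_y\big(\sigma_j(x,y)-v(y)\big).$$

The function $\sigma_j(x,\cdot)-v$ is strictly concave. Its maximizer $F_j(x)$ is characterized by
$$F_j=q(P_j),\qquad P_j=\partial_y\sigma_j\big(x,q(P_j)\big).\tag{4}$$
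It follows that $P_j-I_j$ is $O(\varepsilon)$ in the uniform and Lipschitz norms. The gradient $Du_j=D_x\sigma_j(x,F_j)$ is Lipschitz, and
$$u_j=V(I_j)+s_j(x,0)+O(\varepsilon)\qquad\text{in }C^1(\overline X).$$

Let $z=\zeta_j(t,p,y)$ be the solution of $\partial_y\sigma_j(z,t,y)=p$. This function is smooth, and for $t\in[0,1]$
$$\zeta_j=p-\eta w_j(t)+O(\varepsilon)\qquad\text{in }C^2.\tag{5}$$
By (4), the level curve $\{P_j=p\}$ is the graph $z=\zeta_j(t,p,q(p))$.

**Step 3: Cells and walls.** Put $E_\pm=(u_\pm-u_0)/(I_\pm-I_0)$. Then
$$E_\pm=\int_0^1q\big(I_0+r(I_\pm-I_0)\big)\,dr-t\mp\tfrac13+O(\varepsilon)\qquad\text{in }C^1(\overline X).$$
Together with (A), this gives, for any $j$,
$$\frac1{7M}\le\partial_zE_\pm\le2M,\qquad\partial_tE_\pm=-1+O(\eta),\qquad E_\pm=F_j-t\mp\tfrac13+O(\eta).\tag{6}$$
In particular $E_->E_+$. The sets where $u=u_j$ are therefore
$$X_-=\{E_-\le0\},\qquad X_0=\{E_+\le0\le E_-\},\qquad X_+=\{E_+\ge0\}.$$

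The walls $W_\pm=\{E_\pm=0\}$ are $C^1$ graphs $z=\lambda_\pm(t)$, with $1/(3M)\le\lambda_\pm'\le8M$. We have $F_j=O(\eta)$ at $z=0$ and $F_j=1-O(\eta)$ at $z=1$. Hence $W_-$ joins a point $(0,t_-)$ to the side $t=1$, and $W_+$ joins the side $t=0$ to a point $(1,t_+)$. Here $t_-=\frac13+O(\eta)$ and $t_+=\frac23+O(\eta)$. By (5) and (6), all level curves are transversal to the walls.

**Step 4: Market clearing.** Define $P=P_j$ in the interior of $X_j$, and let $H(p)=\mu\{P\le p\}$. On each horizontal line, $p\mapsto\zeta_j(t,p,q(p))$ is a bi-Lipschitz change of variable. So $H$ is Lipschitz, and for almost every $p$
$$H'(p)=\sum_j\int_{C_j(p)}f(\zeta_j,t)\,\big(\partial_p\zeta_j+q'(p)\,\partial_y\zeta_j\big)\,dt.\tag{7}$$
Here $\zeta_j$ is evaluated at $(t,p,q(p))$, and $C_j(p)=\{t:(\zeta_j,t)\in X_j\}$. The last factor in the integrand is $1+O(\varepsilon)$, so $H'\le6\Lambda$.

For a lower bound, let $p\in[-\eta,1+4\eta]$.

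- If $q(p)\le\frac12$, then $p\le1+7\eta-1/(2M)$. So $0<\zeta_-<1$ by (5), and (6) gives $[0.9,1]\subset C_-(p)$.
- If $q(p)\ge\frac12$, then $p\ge1/(2M)-4\eta$. So $0<\zeta_+<1$, and $[0,0.1]\subset C_+(p)$.

Thus $H'\ge1/(20\Lambda)$ almost everywhere on this interval. Also $-4\eta<P<1+7\eta$.

Let $G(y)=\int_0^yg$. These bounds show that $q\mapsto G^{-1}\circ H$ maps $\mathcal K$ into itself. This map is continuous: uniform convergence of $q$ implies convergence of $P$ off the limiting walls, and hence uniform convergence of $H$.

Schauder's theorem gives a fixed point, which we now call $q$. Since $P$ has the continuous distribution function $H$, the map $F=q\circ P=G^{-1}\circ H\circ P$ pushes $\mu$ to $\nu$. By Step 2, $F$ is the stable matching and $u,v$ are its payoffs. This proves (a), and shows that
$$g(q)\,q'=H'\quad\text{a.e.}\tag{8}$$

**Step 5: The remaining assertions.** Parametrize the walls by $t$. Along $W_\pm$ we have, almost everywhere,
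$$\frac1{4M}\le\frac{dP_j}{dt}\le9M,\qquad\frac d{dt}(P_0-P_\pm)=\eta(w_0'-w_\pm')+O(\varepsilon)\ge\eta.\tag{9}$$
Also $P_0-P_-=\eta(w_0-w_-)+O(\varepsilon)\in[\eta,6\eta]$. This proves (c).

Put $a=P_-(0,t_-)$ and $b=P_+(1,t_+)$. The function $P_+$ increases in both variables and $X_+\subset\{t\le t_+\}$, while $P_0$ and $P_-$ are below $1+4\eta$. So $b$ is the largest value of any $P_j$ on $X_j$.

Next, $a<-2.2\eta$. The function $P_-(0,\cdot)$ increases on $[0,0.7]$ and exceeds $-2.1\eta$ on $[0.7,1]$. Moreover $P_-$ increases in $z$, $X_-\subset\{t\ge t_-\}$, and $P_0,P_+>-\eta$. So $a$ is the smallest value.

By (9) and (6), the images of the walls are intervals $[a,b']$ and $[a',b]$ with $q(b')=\frac23+O(\eta)$ and $q(a')=\frac13+O(\eta)$. Hence $b'-a'\ge1/(4M)>6\eta$. For each $p\in(a,b)$, some level curve $\{P_\pm=p\}$ therefore crosses $W_\pm$ at an interior point, and $C_\pm(p)$ has positive length. By (7) and (8), $q$ is strictly increasing on $[a,b]$. This proves (b).

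Finally, by (5), $\zeta_-(t,p,q(p))$ is strictly convex in $t$, with its minimum near $t=4/5$, and is strictly increasing in $p$. Its minimum vanishes for exactly one value $p_*=-2\eta+O(\varepsilon)$. Then $p_*>a$, and $p_*<a'$ because $q(p_*)=O(\eta)$. This proves (d). ∎

## Appendix B: Proof of propagation without cancellation

We prove Proposition 5, keeping the notation of Appendix A and extending $f$ and $g$ smoothly.

### B.1 A differential equation for $q$

Each cell is a curvilinear polygon. Let $(0,t_*)$ be the point of tangency, and count it as an additional corner of $X_-$. Then $P_j$ is strictly monotone along every edge of $X_j$. For the two edges at $(0,t_*)$ this follows from the strict convexity of $\zeta_-$ in $t$. For the other edges it follows from (9) and the Lipschitz estimate on $P_j-I_j$.

Let $Z$ be the finite set of values of the $P_j$ at the corners of the $X_j$, and fix a component of $(a,b)\setminus Z$. For $p$ in this component, the level curves cross a fixed collection of edges, each once and transversally. The $t$-coordinates $\theta_1(p),\dots,\theta_l(p)$ of the crossings are the endpoints of the intervals making up the sets $C_j(p)$. They extend continuously to the closure of the component, and are of three kinds.

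- On a horizontal side, $\theta_i$ is constant.
- On a vertical side, $\theta_i$ solves $\zeta_j(\theta_i,p,q(p))=0$ or $1$. Here $\partial_t\zeta_j\neq0$, except in the limit at the point of tangency. Apart from that case, $\theta_i$ is a smooth function of $(p,q(p))$, up to the ends of the component.
- On the wall between $X_j$ and $X_{j'}$, $\theta_i$ solves
$$(u_j-u_{j'})\big(\zeta_j(\theta_i,p,q(p)),\theta_i\big)=0.\tag{10}$$
By transversality, and since $u_j\ge u_{j'}$ on $X_j$, the derivative of the left side in $\theta_i$ is negative at an upper endpoint and positive at a lower endpoint.

Write (7) as $H'=A+Bq'$. Then $A$ and $B$ are smooth functions of $(p,q,\theta_1,\dots,\theta_l)$, and $B=O(\varepsilon)$ along the solution. Equation (8) becomes
$$q'=\Phi(p,q,\theta_1,\dots,\theta_l),\qquad\Phi=\frac A{g(q)-B}.\tag{11}$$
Thus $q$ is $C^1$ on the closure of the component, and $q'>0$ inside it. Along the solution,
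$$\frac{\partial\Phi}{\partial\theta_i}=\pm\frac{f\cdot(\partial_p\zeta_j+q'\,\partial_y\zeta_j)}{g(q)-B}.\tag{12}$$
This is positive at an upper endpoint and negative at a lower endpoint.

Suppose $q$ is $C^k$, with $k\ge1$, off a finite set $Z_k\supset Z$. By (4), $u_j$ is $C^{k+1}$ near points where $P_j\notin Z_k$. If neither $p$ nor any of its neighbours in the graph lies in $Z_k$, then all the $\theta_i$ are $C^k$ near $p$. By (11), $q$ is $C^{k+1}$ there. Each vertex has at most four neighbours, so (a) follows by induction.

### B.2 One-sided expansions

Let $\rho\in\{\frac12,\frac32,\frac52,\dots\}$. We say that $\varphi(\tau)$ has *coefficient $c$ at order $\rho$* if
$$\varphi(\tau)=\text{polynomial}+c\,\tau^\rho+o(\tau^\rho)\qquad\text{as }\tau\downarrow0.$$
Taylor's theorem gives a chain rule: if a vector function $\varphi$ has coefficient $c$ and $\Theta$ is smooth near $\varphi(0)$, then $\Theta\circ\varphi$ has coefficient $D\Theta(\varphi(0))\,c$.

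We prove the following statement by induction on $\rho$. It contains (b).

> $(S_\rho)$ If $p\in(a,b]$ and $\rho\le2d(p)+\frac12$, then $q'(p-\tau)$ has a coefficient at order $\rho$. The coefficient is zero if the inequality is strict, and is non-zero with sign $(-1)^{d(p)+1}$ otherwise.

We use (11) on the component immediately to the left of $p$. By the definition of the graph, the wall crossings on this component correspond exactly to the edges of the graph at $p$.

**The case $\rho=\frac12$.** The functions $q(p-\tau)$ and $\theta_i(p-\tau)$ are Lipschitz, by (9) in the case of a wall, and so have coefficient zero. The only exceptions are the two crossings near $(0,t_*)$ when $p=p_*$. There
$$\zeta_-\big(t,p_*-\tau,q(p_*-\tau)\big)=c_1(t-t_*)^2-c_2\tau+o\big((t-t_*)^2+\tau\big)$$
with $c_1,c_2>0$. The two crossings are therefore $t_*\pm(c_2\tau/c_1)^{1/2}+o(\tau^{1/2})$.

Between these crossings the level curve lies outside the square. So the smaller is an upper endpoint and the larger is a lower endpoint. By (12) and the chain rule, the coefficient of $q'$ is negative. This proves $(S_{1/2})$.

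**The inductive step.** Let $\frac32\le\rho\le2d(p)+\frac12$, so that $p\ne p_*$. Integrating $(S_{\rho-1})$ shows that $q(p-\tau)$ has coefficient zero at order $\rho$. The same then holds for all crossings of the sides of the square.

Consider a crossing $x(\tau)$ of the level curve $\{P_j=p-\tau\}$ with the wall between $X_j$ and $X_{j'}$. The corresponding neighbour of $p$ is $p'=P_{j'}(x(0))$. The wall is $C^1$ and $q$ is $C^1$ from the left. So by (4) and (9),
$$|x(\tau)-x(0)|=O(\tau),\qquad\tau':=p'-P_{j'}(x(\tau))=\ell\tau+o(\tau)\quad\text{with }\ell>0.$$

*Claim.* There are smooth functions $\tilde u_j,\tilde u_{j'}$, agreeing with $u_j,u_{j'}$ to first order at $x(0)$, such that at $x(\tau)$
$$u_j=\tilde u_j+o(\tau^\rho),\qquad u_{j'}=\tilde u_{j'}+c'\tau^\rho+o(\tau^\rho).\tag{13}$$
Here $c'=0$ unless $\rho=2d(p')+\frac52$, in which case $c'$ is non-zero with sign $(-1)^{d(p')+1}$.

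For $\rho=\frac32$ we take the tangent planes, since $Du_j$ and $Du_{j'}$ are Lipschitz.

Let $\rho\ge\frac52$. Since $d(p')\ge d(p)-1$, statement $(S_{\rho-2})$ applies at $p'$. Integrating it twice gives a polynomial $\Pi$ with $0\le\Pi''(p')\le M$ and
$$(V-\Pi)(p'-\tau')=c''(\tau')^\rho+o\big((\tau')^\rho\big),\qquad(q-\Pi')(p'-\tau')=O\big((\tau')^{\rho-1}\big).$$
The constant $c''$ vanishes, or has a sign, as claimed for $c'$. Set
$$\Omega(x,y,r)=\sigma_{j'}(x,y)-ry+\Pi(r).$$
At $x=x(0)$, this function of $(y,r)$ has the critical point $(q(p'),p')$, with Hessian determinant $-1+O(\varepsilon)$. For $x$ near $x(0)$, let $\tilde u_{j'}(x)$ be its value at the nearby critical point. Then $\tilde u_{j'}$ is smooth and agrees with $u_{j'}$ to first order at $x(0)$.

Since $v(F_{j'})=P_{j'}F_{j'}-V(P_{j'})$, we have
$$u_{j'}(x)=\Omega(x,F_{j'},P_{j'})+(V-\Pi)(P_{j'}).$$
At $x=x(\tau)$, equation (4) shows that the $(y,r)$-gradient of $\Omega$ at $(F_{j'},P_{j'})$ is
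$$\big(0,\ (\Pi'-q)(P_{j'})\big)=O(\tau^{\rho-1}).$$
As the critical point is non-degenerate,
$$\Omega(x,F_{j'},P_{j'})-\tilde u_{j'}(x)=O(\tau^{2\rho-2})=o(\tau^\rho).$$
This gives the second formula in (13), with $c'=c''\ell^\rho$. The same argument at $p$, where the coefficient in $(S_{\rho-2})$ vanishes, gives the first. The claim is proved.

By (13), equation (10) becomes
$$(\tilde u_j-\tilde u_{j'})\big(\zeta_j(\theta_i,p-\tau,q(p-\tau)),\theta_i\big)=c'\tau^\rho+o(\tau^\rho).$$
The implicit function theorem expresses $\theta_i$ as a smooth function of $\tau$, of $q(p-\tau)$ and of the right side. So $\theta_i$ has a coefficient at order $\rho$. It is a negative multiple of $c'$ at an upper endpoint, and a positive multiple at a lower endpoint. By (11), (12) and the chain rule, $q'(p-\tau)$ has a coefficient at order $\rho$, equal to a sum of strictly negative multiples of the constants $c'$, one for each wall crossing.

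If $\rho<2d(p)+\frac12$, then $\rho<2d(p')+\frac52$ for every neighbour $p'$, so all the $c'$ vanish.

If $\rho=2d(p)+\frac12$, then $c'\ne0$ exactly for the neighbours with $d(p')=d(p)-1$. There is at least one such neighbour, and each of these constants has sign $(-1)^{d(p)}$. The coefficient of $q'$ is therefore non-zero with sign $(-1)^{d(p)+1}$. This proves $(S_\rho)$. ∎

## References

[1] A. Bellen and M. Zennaro, *Numerical Methods for Delay Differential Equations*, Oxford University Press, 2003.

[2] D. G. Bourgin and R. Duffin, The Dirichlet problem for the vibrating string equation, *Bull. Amer. Math. Soc.* 45 (1939), 851–858.

[3] S. Chen, Q.-R. Li, Y. Li, J. Liu and X. Wu, Hausdorff dimension of the singular set in optimal transport, arXiv:2610.28228.

[4] P.-A. Chiappori, R. J. McCann and B. Pass, Multidimensional matching, arXiv:1604.05771.

[5] P.-A. Chiappori, R. J. McCann and B. Pass, Multi-to one-dimensional optimal transport, *Comm. Pure Appl. Math.* 70 (2017), 2405–2444.

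[6] G. De Philippis and A. Figalli, Partial regularity for optimal transport maps, *Publ. Math. IHÉS* 121 (2015), 81–112.

[7] A. Figalli and Y.-H. Kim, Partial regularity of Brenier solutions of the Monge–Ampère equation, *Discrete Contin. Dyn. Syst.* 28 (2010), 559–565.

[8] F. John, The Dirichlet problem for a hyperbolic equation, *Amer. J. Math.* 63 (1941), 141–154.

[9] R. J. McCann and B. Pass, Optimal transportation between unequal dimensions, *Arch. Ration. Mech. Anal.* 238 (2020), 1475–1520.

[10] B. Pass, Regularity of optimal transportation between spaces with different dimensions, *Math. Res. Lett.* 19 (2012), 291–307.

[11] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
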